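# PC POINTS AND THE EXTENSION PROPERTY OF EFFICIENT POINT SETS

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonempty weakly compact subset of a locally convex space ordered by a closed convex pointed cone $S$. Suppose that $A+S$ is convex and that every minimal point of $A$ is a point of continuity (PC point) of $A$. Bednarczuk and Song proved that the minimal point set is $R_\delta$-contractible if $\mathrm{ri}(A+S)\ne\emptyset$ and there is an increasing, quasiconvex, continuous function on the space. We show that the first condition alone makes the set an absolute retract, and that the second alone makes it an absolute extensor for metrizable spaces. The second condition does not imply $R_\delta$-contractibility, even when $S$ is a ray.

**Keywords:** PC points, efficient points, absolute extensor, absolute retract, contractibility, vector optimization.

**AMS subject classification:** 90C29, 90C48, 54C55

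## 1 Introduction

Throughout, $X$ is a real Hausdorff locally convex space, $S\subset X$ is a closed convex pointed cone, and $A\subset X$ is a nonempty weakly compact set for which $A+S$ is convex. We write $x\le y$ when $y-x\in S$. The set of *minimal* (efficient) points is
$$M=\mathrm{Min}(A,S)=\{a\in A : A\cap(a-S)=\{a\}\},$$
with the topology inherited from $X$. A function $g:X\to\mathbb R$ is *increasing* if $g(x)<g(y)$ whenever $x\le y$ and $x\ne y$.

Bednarczuk and Song [3, Theorem 5] proved that $M$ is $R_\delta$-contractible, a set-valued weakening of contractibility, if all its points are PC points of $A$ and both of the following hold:

* (R) $\mathrm{ri}(A+S)\neq\emptyset$, where ri is the interior relative to the affine hull;
* (G) there is an increasing, quasiconvex, continuous function on $X$.

They obtain ordinary contractibility when the function in (G) is strictly quasiconvex [3, Theorem 6].

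We keep the PC assumption and examine the two conditions separately.

* Under (R) alone, $M$ is a metrizable absolute retract, so it is contractible and locally contractible. If $X$ is metrizable, neither condition is needed (Theorem 2).
* Under (G) alone, every continuous mapping into $M$ from a closed subset of a metric space extends to the whole space. In particular, all homotopy groups of $M$ vanish. Quasiconvexity is not needed, and semicontinuity at one point suffices (Theorem 1 and Corollary 1).
* Under (G) alone, $M$ need not be $R_\delta$-contractible (Theorem 3).

Earlier work is discussed at the beginning of Sections 3 and 4.

## 2 PC points and two countability conditions

A point $b$ of a set $B\subset X$ is a *PC point* of $B$, written $b\in \mathrm{PC}(B)$, if every net in $B$ converging weakly to $b$ converges to $b$ in $X$. We shall use the condition
$$M\subset \mathrm{PC}(A)\quad\text{or}\quad 0\in \mathrm{PC}(S).\tag{PC}$$

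Let $S^+=\{f\in X^*: f\ge0\text{ on }S\}$. By the separation theorem, $x\le y$ if and only if $f(x)\le f(y)$ for all $f\in S^+$. In particular, $S^+$ separates the points of $X$.

Put $\omega(f)=\max_A f-\min_A f$. For $\varepsilon\ge0$ we write
$$x\le_\varepsilon y\quad\Longleftrightarrow\quad f(x)\le f(y)+\varepsilon\,\omega(f)\ \text{ for all } f\in S^+ .$$
The errors add when such inequalities are chained, and they average when convex combinations are taken. Note also that $\mathrm{co}\,A\subset A+S$.

Part (a) of the first lemma is classical. Part (c) is the strict minimality established in the proof of [3, Theorem 8].

**Lemma 1**

(a) *For each $x\in A+S$ there is $y\in M$ with $y\le x$.*

(b) *For each $0$-neighbourhood $V$ there is $\varepsilon>0$ such that $x\le_\varepsilon y$ implies $x\in y+V-S$.*

(c) *Assume* (PC). *For each $a\in M$ and each $0$-neighbourhood $W$ there is a $0$-neighbourhood $V$ with $A\cap(a+V-S)\subset a+W$.*

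**Proof.** (a) The sections $A\cap(z-S)$, $z\in A+S$, are nonempty and weakly compact. Hence every chain in $A\cap(x-S)$ has a lower bound there, and Zorn's lemma applies.

(b) We may take $V$ open and absolutely convex. Since $A$ is bounded, $\varepsilon(A-A)\subset\frac12V$ for some $\varepsilon>0$. Suppose that $x-y\notin V-S$. Separation gives $f\in S^+$ with $f(x-y)\ge\sup_Vf=1$. As $\varepsilon\omega(f)\le\frac12$, the relation $x\le_\varepsilon y$ fails.

(c) Otherwise there is a net $x_\alpha=a+q_\alpha-s_\alpha\in A\setminus(a+W)$ with $q_\alpha\to0$ and $s_\alpha\in S$. Passing to a subnet, let $x_\alpha\to x\in A$ weakly. Since $S$ is weakly closed, $x\le a$, and so $x=a$. Thus $x_\alpha\to a$ and $s_\alpha\to0$ weakly. Either alternative in (PC) now gives $x_\alpha\to a$ in $X$, a contradiction. □

Let $C_p(A)$ be the space of weakly continuous real functions on $A$, with the topology of pointwise convergence. Our main hypothesis is the following.

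> **(H)** There is a $\sigma$-compact set $L\subset C_p(A)$ such that for every $s\in S\setminus\{0\}$ one can find $f\in S^+$ for which $f(s)>0$ and $f|_A$ is a uniform limit of members of $L$.

**Lemma 2** *Condition* (H) *holds in each of the following cases:*

(a) *there is an increasing function $g:X\to\mathbb R$ which is upper or lower semicontinuous at some point;*

(b) *there are countably many $\sigma(X^*,X)$-compact subsets of $X^*$ whose union separates the points of $A$.*

**Proof.** (a) Translating, and replacing $g(x)$ by $-g(-x)$ if necessary, we may assume that $g$ is upper semicontinuous at $0$. Choose open absolutely convex $0$-neighbourhoods $V_n$ on which $g<g(0)+1/n$. Their polars are $\sigma(X^*,X)$-compact, so $L=\{f|_A:f\in\bigcup_nV_n^\circ\}$ is $\sigma$-compact in $C_p(A)$.

If $s\in S\setminus\{0\}$, then $g(s)>g(0)+1/n$ for some $n$, and therefore $s\notin V_n-S$. Separation gives $f\in S^+$ with $f(s)\ge\sup_{V_n}f=1$. Then $f|_A\in L$.

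(b) The restrictions to $A$ of the given functionals, together with the constant $1$, form a $\sigma$-compact set $L_0\subset C_p(A)$. The algebra $L$ generated by $L_0$ is a countable union of continuous images of spaces $\mathbb R^p\times L_0^q$, so it is $\sigma$-compact. By the Stone–Weierstrass theorem, $L$ is uniformly dense in $C_p(A)$. Since $S^+$ separates points, (H) follows. □

The second condition is stronger, and it yields metrizability.

> **(N)** There are continuous seminorms $p_1,p_2,\dots$ on $X$ such that for any distinct $a,a'\in A$ some $p_n(a-a')$ is positive.

**Lemma 3** *Condition* (N) *implies that* (H) *holds and that $\mathrm{PC}(A)$ is metrizable. It is satisfied in each of the following cases:*

(a) $\mathrm{ri}(A+S)\ne\emptyset$;

(b) *$\{0\}$ is a $G_\delta$ subset of $X$;*

(c) *there is a continuous $g:X\to\mathbb R$ which is strictly quasiconvex, that is, $g(\lambda x+(1-\lambda)y)<\max\{g(x),g(y)\}$ for $x\neq y$ and $0<\lambda<1$;*

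(d) *$A$ is metrizable in its weak topology.*

**Proof.** Assume (N). The sets $\{f\in X^*:|f|\le p_n\}$ are $\sigma(X^*,X)$-compact, and their union separates the points of $A$. So (H) holds by Lemma 2(b).

By compactness, these functionals generate the weak topology of $A$. They are continuous for the metric $\sum_n2^{-n}\min\{1,p_n(a-a')\}$ on $A$. The topology of this metric therefore lies between the weak topology and the topology inherited from $X$. On $\mathrm{PC}(A)$ all three coincide.

It remains to verify (N) in the four cases.

(a) Take $x_0\in\mathrm{ri}(A+S)$ and let $Z$ be the linear span of $A+S-x_0$. There is a continuous seminorm $p$ such that $x_0+z\in A+S$ whenever $z\in Z$ and $p(z)<1$. If $z\in Z$ and $p(z)=0$, then $x_0+\mathbb Rz\subset A+S$. Every $f\in S^+$ is bounded below on $A+S$, so $f(z)=0$. Hence $z=0$. Since $A-A\subset Z$, the seminorm $p$ suffices.

(b) Take the gauges of absolutely convex $0$-neighbourhoods $V_n$ with $\bigcap_nV_n=\{0\}$.

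(c) Choose open absolutely convex $0$-neighbourhoods $V_n$ on which $|g-g(0)|<1/n$. If $x\in\bigcap_nV_n$, then $g(0)=g(x/2)=g(x)$, so $x=0$. Thus (b) applies.

(d) In the weak topology, the complement of the diagonal in $A\times A$ is Lindelöf. It is therefore covered by countably many sets $\{(a,a'):f_n(a)\ne f_n(a')\}$ with $f_n\in X^*$. Put $p_n=|f_n|$. □

## 3 Application of PC points to the extension of mappings

Makarov and Rachkovski [12] proved that the efficient set of a compact convex set is arcwise connected when the cone admits a strictly positive continuous functional. Ginchev [7] generalized their method. Both papers allow spaces which are not locally convex. Song and Zhang [15] announced arcwise connectedness for weakly compact convex sets in locally convex spaces, assuming $M\subset\mathrm{PC}(A)$ and the existence of a lower semicontinuous convex increasing function.

Arcwise connectedness amounts to extending mappings from $\{0,1\}$ to $[0,1]$. In this section we extend them from an arbitrary closed subset of an arbitrary metric space.

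The idea of repeatedly subdividing and moving the new vertices downwards comes from the construction of arcs in [12]. To make it work in all dimensions, we allow summable errors in the order and recover them by convexity. Minimality of the limit is proved by an interchange of limits in the spirit of Grothendieck [8]. The passage from polyhedra to metric spaces is that of Dugundji [5]; see Horvath [9] for its use with nonconvex ranges.

Simplicial complexes may have any cardinality and dimension, and $|K|$ carries the CW topology. We use Whitehead's subdivision theorem: for every open cover of $|K|$ there is a subdivision of $K$ each of whose simplices lies in a member of the cover (see [13, §16]).

**Lemma 4** *Assume* (PC) *and* (H). *Let $K$ be a simplicial complex. Let $\varphi:|K|\to X$ and $\theta:|K|\to(0,1]$ be affine on each simplex, and suppose that $\varphi$ sends the vertices into $A$. Then there is a continuous mapping $\Phi:|K|\to M$ such that $\Phi(t)\le_{2\theta(t)}\varphi(t)$ for all $t$.*

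**Proof.** Write the set in (H) as $L=\bigcup_{m\ge1}L_m$, where $L_1\subset L_2\subset\cdots$ are compact. We may assume $0\in L_1$. For positive integers $m,k$ put
$$F_{m,k}=\Big\{f\in S^+:\ \omega(f)\le m,\ \ \sup_A|f-l|\le 1/k\ \text{ for some }l\in L_m\Big\}.$$
Fix a sequence $(m_n,k_n)_{n\ge0}$ in which every pair $(m,k)$ occurs infinitely often.

*Step 1: the approximations.* We construct successive subdivisions $K_n$ of $K$ and mappings $\varphi_n:|K|\to\mathrm{co}\,A$. Each $\varphi_n$ is affine on the simplices of $K_n$ and sends the vertices of $K_n$ into $A$. Start with $K_0=K$ and $\varphi_0=\varphi$.

Suppose that $K_n$ and $\varphi_n$ are given. Let $\rho(t,t')$ be the $\ell_1$-distance between the barycentric coordinates of $t$ and $t'$ in $K_n$. Then $\varphi_n(t)\le_{\rho(t,t')}\varphi_n(t')$. The open $\rho$-balls are open in $|K|$, and $\theta$ is continuous and positive. By the subdivision theorem, $K_n$ has a subdivision $K_{n+1}$ such that
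$$\theta(t)\le2\theta(t')\quad\text{and}\quad\varphi_n(t)\le_{2^{-n}\theta(t)}\varphi_n(t')\tag{1}$$
whenever $t,t'$ lie in a common simplex of $K_{n+1}$.

For a vertex $v$ of $K_{n+1}$ let
$$D_n(v)=\{a\in A: a\le_{2^{-n}\theta(v)}\varphi_n(v)\}.$$
This set is nonempty because $\varphi_n(v)\in A+S$. The numbers $f(\varphi_n(v)-a)$, with $f\in F_{m_n,k_n}$ and $a\in D_n(v)$, are bounded above by $m_n$. Hence we can choose $f_{n,v}\in F_{m_n,k_n}$ and $a_{n,v}\in D_n(v)$ such that
$$f_{n,v}(\varphi_n(v)-a_{n,v})\ge f(\varphi_n(v)-a)-2^{-n}\quad\text{for all }f\in F_{m_n,k_n},\ a\in D_n(v).\tag{2}$$
Put $\varphi_{n+1}(v)=a_{n,v}$ and extend affinely over the simplices of $K_{n+1}$. Since $\varphi_n$ and $\theta$ are also affine on these simplices,
$$\varphi_{n+1}(t)\le_{2^{-n}\theta(t)}\varphi_n(t)\quad\text{for all }t\in|K|.\tag{3}$$

*Step 2: the limit.* Fix a point $t$ of a $d$-dimensional simplex of $K$. The smallest simplex of $K_n$ containing $t$ has at most $d+1$ vertices. So we can write $\varphi_n(t)$ as a convex combination
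$$\varphi_n(t)=\sum_{j=0}^d\lambda_{n,j}b_{n,j},\qquad b_{n,j}\in A.$$
Give $A$ its weak topology, and let $(\lambda_j,b_j)_{j=0}^d$ be a cluster point of the tuples $(\lambda_{n,j},b_{n,j})_{j=0}^d$ in the compact space $([0,1]\times A)^{d+1}$. Put $x=\sum_j\lambda_jb_j\in\mathrm{co}\,A$, and for $l\in C_p(A)$ put
$$\mu_n(l)=\sum_j\lambda_{n,j}\,l(b_{n,j}),\qquad \mu(l)=\sum_j\lambda_j\,l(b_j).$$
These functionals are continuous on $C_p(A)$. For each $l$, the number $\mu(l)$ is a cluster point of the sequence $(\mu_n(l))$.

Let $f\in S^+$. By (3), the sequence $f(\varphi_n(t))+2^{1-n}\theta(t)\omega(f)$ is nonincreasing. It has $f(x)$ as a cluster point, so it decreases to $f(x)$. Thus
$$x\le_{2^{1-n}\theta(t)}\varphi_n(t)\quad\text{for all }n.\tag{4}$$
Since $S^+$ separates points, $x$ is the only weak cluster point of $(\varphi_n(t))$. This sequence lies in the weakly compact set of convex combinations of $d+1$ points of $A$, so it converges weakly to $x$. Define $\Phi(t)=x$. The required inequality is (4) with $n=0$.

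*Step 3: minimality.* Keep $t,d,x$ as above. By Lemma 1(a), there is $y\in M$ with $y\le x$. Suppose that $y\ne x$. Take $f$ from (H) for $s=x-y$, and put
$$\eta=f(x-y)>0,\qquad c=\frac{\eta}{6(d+1)}.$$
Choose $k>2/c$, and then $m$ such that $f\in F_{m,k}$. The set $N=\{n:(m_n,k_n)=(m,k)\}$ is infinite.

Let $n\in N$. Choose a vertex $v$ of $K_{n+1}$ at which the barycentric coordinate of $t$ is at least $1/(d+1)$, and write $f_n=f_{n,v}$. By (4) and (1),
$$y\le x\le_{6\cdot2^{-n}\theta(v)}\varphi_n(v).$$
Consequently the point $z=\frac16y+\frac56\varphi_n(v)$ satisfies $z\le_{2^{-n}\theta(v)}\varphi_n(v)$. As $z\in A+S$, there is $a\in A$ with $a\le z$. Then $a\in D_n(v)$ and
$$f(\varphi_n(v)-a)\ge\tfrac16f(\varphi_n(v)-y)=\tfrac16\big(\eta+f(\varphi_n(v)-x)\big)\ge\tfrac16\eta-2^{-n}m.$$
By (2),
$$f_n(\varphi_n(v)-\varphi_{n+1}(v))\ge\tfrac16\eta-2^{-n}(m+1).$$
At every other vertex $w$ of $K_{n+1}$, (3) gives $f_n(\varphi_n(w)-\varphi_{n+1}(w))\ge-2^{-n}m$. Averaging with the barycentric coordinates of $t$, we obtain
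$$f_n(\varphi_n(t)-\varphi_{n+1}(t))\ge c-2^{-n}(m+1).$$
For $i\le n$, (3) and (4) give $\varphi_n(t)\le_{2^{1-i}}\varphi_i(t)$ and $x\le_{2^{-n}}\varphi_{n+1}(t)$. Hence
$$f_n(\varphi_i(t)-x)\ge c-2^{1-i}m-2^{-n}(2m+1).$$
Choose $l_n\in L_m$ with $\sup_A|f_n-l_n|\le1/k$. Then
$$\mu_i(l_n)-\mu(l_n)\ge c-\frac2k-2^{1-i}m-2^{-n}(2m+1)\qquad(n\in N,\ n\ge i).$$
The sequence $(l_n)_{n\in N}$ has a cluster point $l$ in the compact set $L_m$. By continuity of $\mu_i-\mu$,
$$\mu_i(l)-\mu(l)\ge c-\frac2k-2^{1-i}m\quad\text{for every }i.$$
Since $c>2/k$, this contradicts the fact that $\mu(l)$ is a cluster point of $(\mu_i(l))$. Therefore $\Phi(t)=y\in M$.

*Step 4: continuity.* Fix $t_0\in|K|$, put $a=\Phi(t_0)$, and let $W$ be a $0$-neighbourhood. By Lemma 1(c), there is an open $0$-neighbourhood $U$ with
$$A\cap(a+U+U-S)\subset a+W.$$
Take $\varepsilon$ from Lemma 1(b) for $U$, and take $n_0$ with $2^{1-n_0}\le\varepsilon$.

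We have $\varphi_n(t_0)\to a$ weakly, and the closure of a convex set equals its weak closure. So some finite convex combination $\psi$ of the mappings $\varphi_n$, $n\ge n_0$, satisfies $\psi(t_0)\in a+U$. The mapping $\psi$ is continuous, hence $\psi(t)\in a+U$ for $t$ near $t_0$. By (4), $\Phi(t)\le_\varepsilon\psi(t)$ for all $t$. Thus $\Phi(t)\in A\cap(a+U+U-S)\subset a+W$ for $t$ near $t_0$. □

A space is an *absolute extensor for metrizable spaces* if every continuous mapping into it from a closed subset of a metric space $Y$ extends continuously to $Y$. The space itself need not be metrizable.

**Theorem 1** *Let $S$ be a closed convex pointed cone in a locally convex space $X$, and let $A$ be a nonempty weakly compact set with $A+S$ convex. If* (PC) *and* (H) *hold, then $M=\mathrm{Min}(A,S)$ is an absolute extensor for metrizable spaces.*

*More precisely, let $Y_0$ be a nonempty closed subset of a metric space $Y$, let $h:Y_0\to M$ be continuous, and let $V$ be a $0$-neighbourhood. Then $h$ has a continuous extension $\tilde h:Y\to M$ with*
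$$\tilde h(Y)\subset\mathrm{co}\,h(Y_0)+V-S.\tag{5}$$

**Proof.** Since $M\neq\emptyset$, it suffices to prove the second statement. By Lemma 1(b), choose $\varepsilon\in(0,1]$ such that $x\le_{2\varepsilon}x'$ implies $x\in x'+V-S$.

Let $\delta$ be the metric of $Y$, and put $r(y)=\delta(y,Y_0)$. By paracompactness, there is a locally finite partition of unity $(\alpha_i)_{i\in I}$ on $Y\setminus Y_0$ such that each $\alpha_i$ vanishes outside an open ball with centre $y_i\notin Y_0$ and radius $r(y_i)/2$. Choose $z_i\in Y_0$ with $\delta(y_i,z_i)<2r(y_i)$.

Let $K$ be the complex of all nonempty finite subsets of $I$. By local finiteness, the $\alpha_i$ are the barycentric coordinates of a continuous mapping $\alpha:Y\setminus Y_0\to|K|$. Apply Lemma 4 with the vertex values
$$\varphi(i)=h(z_i),\qquad\theta(i)=\min\{\varepsilon,r(y_i)\}.$$
Put $\tilde h=h$ on $Y_0$ and $\tilde h=\Phi\circ\alpha$ on $Y\setminus Y_0$. Then (5) holds, and $\tilde h$ is continuous on the open set $Y\setminus Y_0$.

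Let $z\in Y_0$ and $y\notin Y_0$. If $\alpha_i(y)>0$, then $r(y_i)\le\delta(y_i,z)<r(y_i)/2+\delta(y,z)$. It follows that
$$r(y_i)<2\delta(y,z),\qquad\delta(z_i,z)<6\delta(y,z).$$
Let $U$ be a convex $0$-neighbourhood. For $y$ close enough to $z$, the second estimate and the continuity of $h$ give $\varphi(\alpha(y))\in h(z)+U$. The first estimate gives $\tilde h(y)\le_{4\delta(y,z)}\varphi(\alpha(y))$. By Lemma 1(b), $\tilde h(y)\in h(z)+U+U-S$ for $y$ close enough to $z$. Lemma 1(c), together with the continuity of $h$, shows that $\tilde h$ is continuous at $z$. □

**Corollary 1** *Assume* (PC). *Assume also* (H), *which holds in particular if some increasing function on $X$ is upper or lower semicontinuous at a point. Then $M$ is arcwise connected, all its homotopy groups vanish, and it is locally $n$-connected for every $n\ge0$.*

**Proof.** The sufficient condition for (H) is Lemma 2(a). For the global statements, apply Theorem 1 to a Euclidean ball and its boundary sphere.

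For the local statement, let $a\in M$ and let $W$ be a $0$-neighbourhood. Choose a convex $0$-neighbourhood $V$ with $A\cap(a+V+V-S)\subset a+W$. By (5), every continuous mapping of a sphere into $M\cap(a+V)$ extends to a mapping of the ball into $M\cap(a+W)$. □

## 4 Application of PC points to absolute retracts and contractibility

Contractibility of efficient sets was studied in Euclidean spaces by Peleg [14] and Luc [10], in normed spaces by Luc [11], and in locally convex spaces by Bednarczuk and Song [3] and Zheng [16]. Our detailed comparison is with [3], as we have not been able to consult the full text of [16].

A metrizable space is an *absolute retract* if it is a retract of every metrizable space that contains it as a closed subset. Absolute retracts are contractible and locally contractible.

**Theorem 2** *Let $S$ be a closed convex pointed cone in a locally convex space $X$. Let $A$ be a nonempty weakly compact set such that $A+S$ is convex and $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$. Then $\mathrm{Min}(A,S)$ is a metrizable absolute retract as soon as one of the following holds:*

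(a) $\mathrm{ri}(A+S)\ne\emptyset$;

(b) *$\{0\}$ is a $G_\delta$ subset of $X$, for instance $X$ is metrizable or has a continuous norm;*

(c) *there is a continuous strictly quasiconvex function on $X$;*

(d) *$A$ is metrizable in its weak topology.*

*If $X$ is metrizable, the assumption $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$ may be replaced by $0\in\mathrm{PC}(S)$.*

**Proof.** By Lemma 3, (H) holds and $M\subset\mathrm{PC}(A)$ is metrizable. In the last assertion, (H) again follows from Lemma 3, and $M$ is metrizable as a subspace of $X$. If $M$ is closed in a metric space $Y$, Theorem 1 extends the identity of $M$ to a retraction $Y\to M$. □

**Remark 1** Case (a) contains Theorems 5 and 6 of [3]. It removes the auxiliary function from both and strengthens both conclusions. Case (c) shows that in Theorem 6 of [3] one may instead remove (R), together with the monotonicity of the function.

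**Remark 2** The PC assumption cannot simply be omitted. Daniilidis, De Bernardi and Miglierina [4] constructed a weakly compact convex set with nonempty interior in $\ell_2$, with the usual order, whose efficient set has a norm-isolated point. That point is not supported by a strictly positive functional, so it is not the only efficient point, and the efficient set is disconnected. On the other hand, we do not know whether (PC) and the metrizability of $M$, without (H), make $M$ an absolute retract.

## 5 An efficient point set which is not $R_\delta$-contractible

An $R_\delta$ set is the intersection of a decreasing sequence of compact contractible sets. It is therefore nonempty, compact and connected. As in [3], $M$ is *$R_\delta$-contractible* if there is an upper semicontinuous set-valued mapping $\Gamma:M\times[0,1]\to M$ with $R_\delta$ values such that
$$x\in\Gamma(x,1)\quad\text{and}\quad\Gamma(x,0)=A_0\qquad\text{for all }x\in M,\tag{6}$$
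where $A_0$ is a fixed set. Every contractible set has this property.

We show that (R) cannot be removed from [3, Theorem 5]. The proof uses a free-set argument on an uncountable index set. For arguments of this kind in extension problems on nonseparable Hilbert balls, see [2].

Let $I$ be uncountable, and let $X=\ell_2(I)\times\mathbb R$ carry its *weak* topology. Put
$$B=\Big\{x\in\ell_2(I):x\ge0,\ \sum_i x_i\le2\Big\},\qquad\nu(x)=\max\Big\{4\sup_ix_i,\ 2+\sum_ix_i^2\Big\}.$$
The set $B$ is weakly compact and convex. On $B$, the function $\nu$ is convex, weakly lower semicontinuous and at most $8$. Define
$$A=\{(x,r):x\in B,\ \nu(x)\le r\le8\},\qquad S=\{0\}\times[0,\infty).\tag{7}$$
Then $A$ is compact and convex in $X$, and $\mathrm{PC}(A)=A$. The linear functional $(x,r)\mapsto r$ is continuous and increasing, so (G) holds.

The set $M$ is the graph of $\nu$. We identify it with $B$, equipped with the coarsest topology for which all coordinates and $\nu$ are continuous. Let $e_i$ be the unit vectors, and let $x^{(j)}=x-x_je_j$.

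**Lemma 5** *For each compact $Q\subset M$ there is a finite set $J\subset I$ such that*
$$\nu(x)<\nu(x^{(j)})+\tfrac18\quad\text{for all }x\in Q,\ j\notin J.$$

**Proof.** For finite $J$, let $x1_J$ agree with $x$ on $J$ and vanish elsewhere. The functions $x\mapsto\nu(x1_J)$ are continuous on $M$, increase with $J$, and have supremum $\nu$. Hence the sets $\{x\in M:\nu(x)<\nu(x1_J)+\frac18\}$ form an upward directed open cover of $M$. One of them contains $Q$. Finally, $\nu(x1_J)\le\nu(x^{(j)})$ for $j\notin J$. □

**Theorem 3** *For the compact convex set $A$ and the ray $S$ in* (7), *the set $M=\mathrm{Min}(A,S)$ is an absolute extensor for metrizable spaces. However, no upper semicontinuous mapping $\Gamma:M\times[0,1]\to M$ with nonempty compact connected values satisfies* (6). *In particular, $M$ is neither $R_\delta$-contractible nor contractible.*

**Proof.** The first assertion follows from Theorem 1 and Lemma 2(a).

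Suppose that such a $\Gamma$ exists. Being upper semicontinuous with nonempty compact connected values, it maps compact sets to compact sets and connected sets to connected sets. For $i\in I$ put
$$Y_i=\{e_i\}\cup\{e_i+e_j:j\ne i\}.$$
Since $\nu=4$ on $Y_i$, each neighbourhood of $e_i$ in $M$ contains all but finitely many points of $Y_i$. So $Y_i$ is compact, and so is $Q_i=\Gamma(Y_i\times[0,1])$. Let $J_i$ be the finite set given by Lemma 5 for $Q_i$.

Fix $z\in A_0$. Its support is countable, so there is a countably infinite set $N\subset I\setminus\operatorname{supp}z$. Choose
$$j\notin N\cup\operatorname{supp}z\cup\bigcup_{k\in N}J_k,\qquad\text{and then}\qquad i\in N\setminus J_j.$$
Thus $i\ne j$, $j\notin J_i$, $i\notin J_j$ and $z_i=z_j=0$.

The set $\Gamma(\{e_i+e_j\}\times[0,1])$ is connected, lies in $Q_i\cap Q_j$, and contains both $e_i+e_j$ and $z$. It therefore contains a point $x$ with $\min\{x_i,x_j\}=\frac34$. By symmetry, assume $x_i=\frac34\le x_j$. All other coordinates of $x$ are at most $\frac12$, so the largest coordinate of $x^{(j)}$ is $\frac34$. Also $\nu(x)\ge2+2\cdot\frac9{16}=3+\frac18$. Consequently
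$$\nu(x^{(j)})=\max\Big\{3,\ 2+\sum_kx_k^2-x_j^2\Big\}\le\max\Big\{\nu(x)-\tfrac18,\ \nu(x)-\tfrac9{16}\Big\}=\nu(x)-\tfrac18.$$
This contradicts Lemma 5, because $x\in Q_i$ and $j\notin J_i$. □

For the weak topology of a Banach space, these results give an exact criterion.

**Corollary 2** *Let $E$ be a Banach space, and give its subsets the weak topology. For every nonempty weakly compact convex $A\subset E$ and every closed convex pointed cone $S\subset E$, the set $\mathrm{Min}(A,S)$ is an absolute extensor for metrizable spaces. Moreover, the following are equivalent:*

(i) *every weakly compact subset of $E$ is norm separable;*

(ii) *$\mathrm{Min}(A,S)$ is a metrizable absolute retract for all such $A$ and $S$;*

(iii) *$\mathrm{Min}(A,S)$ is $R_\delta$-contractible for all such $A$ and all rays $S$.*

**Proof.** Let $X$ be $E$ with its weak topology. Then $\mathrm{PC}(A)=A$, and Lemma 2(b) applies to the unit ball of $E^*$. Theorem 1 gives the first assertion.

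Norm separable weakly compact sets are weakly metrizable, so (i) implies (ii) by Theorem 2(d). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $E$ has a nonseparable closed subspace spanned by a weakly compact set. By the Amir–Lindenstrauss theorem ([1]; see [6, Chapter 13]), this subspace has a Markushevich basis $(u_\gamma,u_\gamma^*)$ for which $\{u_\gamma\}_\gamma\cup\{0\}$ is weakly compact. The index set is uncountable; write it as $I\cup\{*\}$ with $*\notin I$.

By biorthogonality, each $u_\gamma$ is weakly isolated in this compact set. Hence $(f(u_\gamma))_\gamma\in c_0(I\cup\{*\})$ for every $f\in E^*$. The operator
$$T:\ell_1(I)\times\mathbb R\to E,\qquad T(x,r)=\sum_{i\in I}x_iu_i+ru_*,$$
is therefore weak\*-to-weak continuous. It is injective by biorthogonality.

Take $A$ and $S$ from (7). On $A$, the weak\* topology of $\ell_1(I)\times\mathbb R$ and the weak topology of $\ell_2(I)\times\mathbb R$ both coincide with coordinatewise convergence. So $T$ maps $A$ homeomorphically onto a weakly compact convex subset of $E$. Furthermore, $T(S)$ is a ray, and $\mathrm{Min}(T(A),T(S))=T(\mathrm{Min}(A,S))$. By Theorem 3, (iii) fails. □
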